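\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,cite,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Dm}{D_{\mathsf{min}}}

\begin{document}
\title{Whittle's Index for Heterogeneous Random-Walk Sources: Exact Form with Packet Loss and Asymptotic Optimality under a Doubling Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Zhou, Niu and Cheng found Whittle's index for tracking simple symmetric random walks over a shared reliable channel. They approximated it for small loss probabilities, and their optimality result covers identical nodes only. This paper improves on both points. We first give the exact index for every loss probability below one and every non-decreasing error function that admits a finite average error. We then study the centralized index policy, which serves one of $N$ heterogeneous nodes per slot. Suppose that the success probabilities are bounded away from zero and that the error functions satisfy a doubling condition, as concave functions and powers of bounded degree do. Then the policy is within a factor $1+O(\log^2 D/D)$ of the optimum as $D\to\infty$, where $D$ is the smallest nominal update threshold in the network. The factor is $1+O(\log^2N/\sqrt N)$ for a fixed number of classes of comparable sizes, and also for comparable weights on a common error function. No global attractor hypothesis is used. The proof rests on a positivity property of the random walk: an early update never raises the expected demand for updates at a later time, once two adjacent slots are averaged.
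\end{abstract}

\section{Introduction}
When many sources report to one monitor over a wireless channel, the quantity of interest is the tracking error, for which the age of information (AoI) is a proxy. Jiang, Zhou, Niu and Cheng \cite{jiang} therefore proposed to schedule according to the error itself. Their main result \cite[Theorem 2]{jiang} is a closed-form Whittle's index \cite{whittle} for random-walk sources with arbitrary non-decreasing error functions and reliable channels. For lossy channels they give an approximation as the loss probability tends to zero. They show that the index policy is optimal for identical nodes, and support it for heterogeneous nodes by simulation.

Much is known about a single node. Ref.~\cite{cm17} computes the critical transmission prices for autoregressive sources on a reliable channel, and \cite{cm20} establishes threshold structure under packet drops. Indexability is studied for bandits with restarts in \cite{am19}, and \cite{ornee} derives a signal-aware index for Gauss--Markov sources with squared error and random delay.

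Less is known about the performance of the resulting policy. The general theory \cite{ww90,verloop,ggy} serves a fixed fraction of the arms at a time and \emph{assumes} that the mean-field dynamics have a global attractor. This assumption has been verified for AoI with two classes of users \cite{kam}. Recent results on fully heterogeneous arms \cite{zhw,ng} avoid it by using other policies, and their budget also grows with $N$. For sources of random-walk type on a shared channel, \cite{sun22,kang} compare centralized and decentralized updating. Ref.~\cite{uoi} bounds the weighted squared error of a max-weight rule; in the setting of Section~\ref{sec_case} that bound is asymptotically six times the optimum. Identical diffusing particles, of which the farthest is reset, are studied in \cite{carinci,vilk}. We know of no proof that the index policy is asymptotically optimal for heterogeneous random-walk sources. This paper makes two contributions.

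1) We extend \cite[Theorem 2]{jiang} to every loss probability below one, and determine exactly when the average error can be finite (Theorem~\ref{thm_index}).

2) Our main result is that the centralized index policy on a single channel is asymptotically optimal for heterogeneous nodes, with an explicit rate (Theorem~\ref{thm_opt}). It requires success probabilities bounded below, a doubling condition on the error functions, and nominal thresholds that all tend to infinity. Its constants do not depend on the number of nodes or on their weights. Instead of assuming mean-field convergence, we prove that the largest index in the finite network concentrates (Theorem~\ref{thm_conc}).

\section{System Model and Preliminaries}
There are $N$ nodes, and at most one is scheduled per slot. A packet of node $n$ is lost with probability $p_n<1$, and $q_n\triangleq1-p_n$. The monitor holds the last value received. Let $X_n(t)\in\mathbb Z$ be the error state at the start of slot $t$, with $X_n(0)$ arbitrary and fixed. Put $Y_n(t)=0$ if node $n$ delivers a packet in slot $t$, and $Y_n(t)=X_n(t)$ otherwise. Then
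\[
X_n(t+1)=Y_n(t)+\xi_n(t),
\]
where $\xi_n(t)=\pm1$ with equal probability. All steps and channel outcomes are independent.

For a $\pm1$ walk the status difference is $d(x)=|x|$, and it leaves $0$ with probability one. In the Bellman equation of \cite{jiang} it leaves $0$ with probability $1/2$. We cover both conventions by fixing $\kappa\in\{0,1\}$ and setting
\[
d(x)=|x+\kappa/2|-\kappa/2,\qquad \omega=(1+\kappa)/2 .
\]
The difference then moves from $d\ge1$ to $d\pm1$ with equal probability, and from $0$ to $1$ with probability $1/(2\omega)$. The formulas of \cite{jiang} correspond to $\kappa=1$. We write $P$ for the one-step averaging operator, on functions of either $x$ or $d$, and $\cL\varphi=P\varphi-\varphi$.

\subsection{Tracking Error Metric}
Node $n$ has a non-decreasing error function $\delta_n$, not identically zero, with $\delta_n(0)=0$. Its weight is absorbed into $\delta_n$. The error of a policy $\pi$ is
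\[
\overline\Delta_\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_{n=1}^N\E\,\delta_n\big(d(Y_n(t))\big).
\]
Let $\overline\Delta^*$ be its infimum over all causal, possibly randomized, policies that observe the states of all nodes.

\subsection{Decomposed Problem and the Known Index}
In the decomposed problem a single node pays $m\ge0$ per transmission attempt. Its Bellman equation is
\begin{equation}\label{bell}
f(d)+\hat J=\min\{V(d),\ m+qV(0)+pV(d)\},\qquad V=\delta+Pf .
\end{equation}
The problem is indexable if the set of states at which idling attains the minimum increases to the whole space as $m$ grows. The index of a state is the least price at which it belongs to this set. Define
\begin{equation}\label{R}
R_n(d)=q_n\sum_{i=1}^d(2i-d-1+\omega)\,\delta_n(i),\qquad
a_n(d)=\frac1{d+\omega}\sum_{i=1}^d\delta_n(i).
\end{equation}
For $\kappa=1$, $R_n$ is the index of \cite[Theorem 2]{jiang} if $p_n=0$, and the approximate index of \cite[Corollary 1]{jiang} if $p_n>0$. Its increments $r_n(d)\triangleq R_n(d)-R_n(d-1)$ satisfy
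\begin{equation}\label{r}
\frac{r_n(d)}{q_n}=(d-1+\omega)\delta_n(d)-\sum_{i<d}\delta_n(i)
=\sum_{i=1}^d(i-1+\omega)\big(\delta_n(i)-\delta_n(i-1)\big).
\end{equation}
Hence $R_n$ is non-decreasing, convex and unbounded, with $R_n(0)=0$.

\section{Effect of an Early Update on a Single Node}\label{sec_one}
An index policy could fail if updates made now produced a burst of demand later. To see why random walks resist this, consider one node on a reliable channel that is updated whenever $|X|$ reaches an even threshold $\theta$.

For $0<z<1$ let $y>0$ solve $\cosh y=1/z$. Between updates $z^t\cosh(yX(t))$ is a martingale. Starting from $x$, the probabilities of an update at lags $0,1,\dots$ therefore have generating function $\cosh(xy)/(\cosh(\theta y)-1)$. An extra update moves the node from $x$ to $0$. Let $k_x(u)$ be the resulting decrease of the update probability, averaged over the lags $u-1$ and $u$. Thus
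\begin{equation}\label{k}
\hat k_x(z)\triangleq\sum_{u\ge0}k_x(u)z^u=\frac{1+z}2\cdot\frac{\cosh(xy)-1}{\cosh(\theta y)-1},\qquad |x|\le\theta,
\end{equation}
and $k_x(u)=0$ for $u<0$. In particular $k_0=0$, $k_{-x}=k_x$ and $\hat k_\theta=(1+z)/2$.

\begin{tcolorbox}
\begin{prop}[Early Updates Do Not Raise Later Demand]\label{prop_k}
Let $\theta\ge6$ be even.

(a) For $|x|\le\theta$, $k_x(u)\ge0$ for all $u$, and $\sum_uk_x(u)=x^2/\theta^2$.

(b) For $|x|<\theta$, $\frac12\big(k_{x+1}(u-1)+k_{x-1}(u-1)\big)=k_x(u)+k_1(u-1)$.

(c) $\sum_u|k_1(u)-k_1(u-2)|\le8\pi^2/\theta^4$ and $\sum_u u\,k_1(u)<\infty$.
\end{prop}
\end{tcolorbox}
\begin{IEEEproof}
Up to a simple factor, \eqref{k} is the square of a gambler's-ruin generating function. See Appendix~\ref{app_k}.
\end{IEEEproof}
\begin{remark}
Age has no such property. Under an age threshold an early update shifts all later updates, so the demand in some slots goes up. Generating functions of the type \eqref{k} are classical and appear in \cite[Lemma 2]{cm17}. The corresponding Brownian motion with resets is analyzed in \cite{gk,kw}. What we need beyond these works is the sign in (a). $\hfill\square$
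\end{remark}

\section{Index Policy for Heterogeneous Nodes with Unreliable Channels}
\subsection{Exact Whittle's Index}
Let $\zeta_n=p_n/\big(1+\sqrt{1-p_n^2}\big)$, so that $0\le\zeta_n\le p_n$.
\begin{tcolorbox}
\begin{theorem}[Index for Any Loss Probability]\label{thm_index}
If $\sum_i\zeta_n^i\delta_n(i)=\infty$, node $n$ has infinite average error under every policy. Otherwise its decomposed problem is indexable, with the non-decreasing index
\[
I_n(d)=q_n\Big[d(d+\kappa)J_n(d)-2\sum_{i=1}^d(d-i)\delta_n(i)\Big],
\]
where
\[
J_n(d)=\frac{\sum_{i=1}^d\delta_n(i)+\sum_{j\ge1}\zeta_n^j\,\delta_n(d+j)}{d+\omega+\zeta_n/(1-\zeta_n)} .
\]
More precisely, for each $m\ge0$, \eqref{bell} has a solution in which $\hat J$ is the optimal average cost and idling attains the minimum exactly when $I_n(d)\le m$. Transmitting exactly when $I_n(d)>m$ is optimal. Moreover, for $d\ge1$,
\begin{equation}\label{close}
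0\le I_n(d)-R_n(d)\le\tfrac12r_n(d)+\sum_{j\ge1}\zeta_n^j\,r_n(d+j).
\end{equation}
\end{theorem}
\end{tcolorbox}
\begin{IEEEproof}
See Appendix~\ref{app_index}.
\end{IEEEproof}
\begin{remark}
For $p_n=0$ and $\kappa=1$ this is \cite[Theorem 2]{jiang}. The approximation $R_n$ can be far off at small $d$. For $\delta(d)=d$ and $\kappa=1$ we get $I(1)/R(1)=2/((1-\zeta)(2-\zeta))$, which is unbounded as $p\to1$. For $\delta(d)=e^d-1$, a finite average error is achievable if and only if $e\zeta<1$. $\hfill\square$
\end{remark}

\subsection{Asymptotic Optimality with Heterogeneous Nodes}
An \emph{index policy} schedules in every slot a node with the largest $I_n(d(X_n(t)))$, with arbitrary causal tie-breaking. We use the same name when $R_n$ replaces $I_n$, and all results below hold for both versions. A node with a large threshold $D$ uses a fraction of about $1/(q_nD^2)$ of the slots, which motivates the following definition.

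\begin{defi}[Nominal Thresholds and Regularity]
Let $D_n(m)=\max\{d:R_n(d)\le m\}$, and let $m^*$ be the least $m\ge0$ with $\sum_n1/(q_nD_n(m)^2)\le1$. The nominal thresholds are $D_n=D_n(m^*)$, and $\Dm=\min_nD_n$. For $K\ge2$, the network is \emph{$K$-regular} if, for every $n$,
\begin{equation}\label{reg}
q_n\ge1/K\qquad\text{and}\qquad R_n(2d)\le KR_n(d)\quad\text{for all }d\ge D_n .
\end{equation}
\end{defi}

In a $K$-regular network, $\Dm$ is large exactly when every node has a small nominal share of the channel.

\begin{tcolorbox}
\begin{theorem}[Optimality Gap of the Index Policy]\label{thm_opt}
For every $K\ge2$ there are constants $C_K$ and $D^0_K$, depending on $K$ only, with the following property. In every $K$-regular network with $\Dm\ge D^0_K$, the number
\[
\Delta^\circ=\frac1N\Big(\sum_{n=1}^Na_n(D_n)-m^*\Big)
\]
is positive, and every index policy $\pi$ satisfies, from every initial state,
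\[
\Big(1-\frac{C_K}{\Dm}\Big)\Delta^\circ\le\overline\Delta^*\le\overline\Delta_\pi\le\Big(1+C_K\frac{\log^2\Dm}{\Dm}\Big)\Delta^\circ .
\]
\end{theorem}
\end{tcolorbox}
\begin{IEEEproof}
The lower bound is a Lagrangian bound. The excess of the index policy over it is controlled by the mean-square deviation of the largest index from $m^*$, which Theorem~\ref{thm_conc} below estimates. See Appendix~\ref{app_opt}.
\end{IEEEproof}

\begin{coro}[Rates in the Number of Nodes]\label{coro_N}
Fix $K_0\ge1$. Suppose that, for all $n$, $q_n\ge1/K_0$ and
\begin{equation}\label{incr}
\delta_n(j)-\delta_n(j-1)\le K_0\big(\delta_n(i)-\delta_n(i-1)\big)\quad\text{whenever }1\le i\le j\le2i .
\end{equation}
Then, with constants depending on $K_0$ only, the relative gap $\overline\Delta_\pi/\overline\Delta^*-1$ of an index policy is:

(i) $O(\log^2N_0/\sqrt{N_0})$ as $N_0\to\infty$, if each pair $(p_n,\delta_n)$ is shared by at least $N_0$ nodes;

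(ii) $O(\log^2N/\sqrt N)$ as $N\to\infty$, if $\delta_n=w_n\delta$ with $w_n\in[1/K_0,K_0]$;

(iii) $O(N^{-c})$ as $N\to\infty$, for some $c>0$, if $\delta_n(1)\in[1/K_0,K_0]$ for all $n$. $\hfill\square$
\end{coro}
\begin{IEEEproof}
In the last sum of \eqref{r}, compare the terms $2i-1$ and $2i$ with the term $i$. This gives $r_n(2d)\le8K_0r_n(d)$, and so $R_n(2d)\le16K_0R_n(d)$ for all $d\ge1$. The network is thus $K$-regular with $K=16K_0$, and it remains to bound $\Dm$.

Since $\sum_nD_n^{-2}\le1$, we have $\Dm\ge\sqrt{N_0}$ in case (i). For the same reason some node $l$ always has $D_l\ge\sqrt N$. In case (ii), $R_n\le K_0^3R_l$, so convexity gives $D_n\ge\lfloor D_l/K_0^3\rfloor$. In case (iii),
\[
\sqrt N\,R_l(1)\le m^*<R_n(D_n+1)\le R_n(1)(2D_n+2)^{\log_2K},
\]
so $\Dm$ grows like a positive power of $N$ at least.
\end{IEEEproof}

Condition \eqref{incr} holds for all concave error functions, and for $wd^\alpha$ with $K_0$ depending only on an upper bound for $\alpha$. It is preserved by sums and by saturation at any level. In case (iii) all $N$ error functions and loss probabilities may differ.

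\subsection{Concentration of the Largest Index}
Let $\mu(t)=\max_nR_n(|X_n(t)|)/m^*$. The following result takes the place of the global attractor hypothesis.
\begin{tcolorbox}
\begin{theorem}[Concentration]\label{thm_conc}
Under the assumptions of Theorem~\ref{thm_opt}, every index policy satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E(\mu(t)-1)^2\le C_K\frac{\log^2\Dm}{\Dm}.
\]
\end{theorem}
\end{tcolorbox}
\begin{IEEEproof}
See Appendix~\ref{app_conc}.
\end{IEEEproof}

The idea is as follows. Fix an index level whose thresholds would use a fraction $\rho$ of the slots, and call a slot calm if no node is above that level. Proposition~\ref{prop_k} splits the benefit of each early update into non-negative credits to later slots. A calm slot must have received a credit of about $\rho$. Once these credits are subtracted from the total demand, the other slots are left with a demand of about $\rho$ each. But the index policy delivers a full unit of service in each of them. If $\rho<1$, they must therefore be rare. Similarly, if $\rho>1$, calm slots must be rare.

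The difficulty is that the credits depend on which \emph{future} slots are calm. We bound the resulting bias by the entropy of the calm set, one dyadic time scale at a time. Entropy bounds on selection bias, and their multiscale form, are borrowed from learning theory \cite{rz,aav}.

\section{Case Study: Weighted Squared Error}\label{sec_case}
Ref.~\cite{jiang} compares the index policy by simulation with the separate approach, in which the scheduler does not look at the source values. Theorem~\ref{thm_opt} quantifies the difference for large networks.

\begin{coro}\label{coro_sq}
Let $\kappa=0$, $X_n(0)=0$ and $\delta_n(d)=w_nd^2$, with $w_n\in[1/K_0,K_0]$ and $q_n\ge1/K_0$ for a fixed $K_0$. Put $\Gamma=\sum_n\sqrt{w_n/q_n}$. As $N\to\infty$, an index policy has
\[
\overline\Delta_\pi=\frac{\Gamma^2}{6N}\Big(1+O\big(\log^2N/\sqrt N\big)\Big).
\]
Every policy that does not observe the source values has error at least $(\Gamma^2-\sum_nw_n)/(2N)$, which is asymptotically three times as large. $\hfill\square$
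\end{coro}
\begin{IEEEproof}
By the proof of Corollary~\ref{coro_N}(ii), $1/\Dm=O(N^{-1/2})$. Write $\approx$ for equality up to a factor $1+O(N^{-1/2})$. By \eqref{R}, \eqref{E3} and \eqref{E4}, $m^*\approx R_n(D_n)\approx q_nw_nD_n^4/6$ and $\sum_n1/(q_nD_n^2)\approx1$. Hence $m^*\approx\Gamma^2/6$ and $\sum_na_n(D_n)\approx\sum_nw_nD_n^2/3\approx\Gamma^2/3$. Theorem~\ref{thm_opt} gives the first claim.

The second is the usual lower bound on age, cf.~\cite{kadota}. If the sources are not observed, $\E Y_n(t)^2$ is the expected time since the last delivery (or since time $0$). With $b_n$ deliveries in $T$ slots, these times sum to at least $T^2/(2(b_n+1))-T/2$. Now apply the Jensen and Cauchy--Schwarz inequalities with $\sum_n\E b_n/q_n\le T$.
\end{IEEEproof}

The factor three is known for a single Wiener process \cite{ab}. Corollary~\ref{coro_sq} shows that the index policy retains it with heterogeneous nodes, packet loss and one transmission per slot.

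\section{Conclusions}
We have obtained the exact Whittle's index for simple random-walk sources with packet loss. For $K$-regular heterogeneous networks we have shown that the centralized index policy has relative gap $O(\log^2\Dm/\Dm)$. The same bound holds for the simpler index $R_n$, which justifies the approximation of \cite{jiang} in such networks even when losses are frequent. We do not claim that the rate is sharp. Theorem~\ref{thm_opt} does not cover exponentially growing error functions, other step distributions, or the contention overhead of a decentralized implementation.

\appendices
\section{Proof of Proposition \ref{prop_k}}\label{app_k}
Let $b=\theta/2$ and $\phi_i(z)=\sinh(iy)/\sinh(by)$ for $0\le i\le b$. By optional stopping, the coefficient of $z^u$ in $\phi_i$ is the probability that a simple random walk from $i$ first reaches $\{0,b\}$ at time $u$ and does so at $b$. The coefficients are thus non-negative with sum $i/b$. We use the identities $\cosh(xy)-1=2\sinh^2(xy/2)$, $(1+z)/2=z\cosh^2(y/2)$ and
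\[
2\cosh(y/2)\sinh((i+\tfrac12)y)=\sinh(iy)+\sinh((i+1)y).
\]
They give
\[
\hat k_{2i}=\frac{1+z}2\,\phi_i^2,\qquad \hat k_{2i+1}=z\Big(\frac{\phi_i+\phi_{i+1}}2\Big)^2,
\]
which proves (a).

Part (b) says that $\frac z2(\hat k_{x+1}+\hat k_{x-1})=\hat k_x+z\hat k_1$. Both sides equal $\frac{1+z}2\cdot\frac{\cosh(xy)-z}{\cosh(\theta y)-1}$.

For (c), $1/\phi_1$ is the Chebyshev polynomial of the second kind of degree $b-1$ in $1/z$. Factoring it gives
\[
\phi_1=(z/2)^{b-1}\prod_{1\le j<b/2}\big(1-z^2\cos^2(\pi j/b)\big)^{-1}.
\]
So the coefficients of $\hat k_1=z\phi_1^2/4$ decay geometrically. With $\lambda=\cos^2(\pi/b)$, the series $(1-\lambda z^2)\hat k_1$ has non-negative coefficients with sum $(1-\lambda)/\theta^2$. Finally,
\[
(1-z^2)\hat k_1=(1-\lambda z^2)\hat k_1-(1-\lambda)z^2\hat k_1
\]
and $1-\lambda\le4\pi^2/\theta^2$.

\section{Proof of Theorem \ref{thm_index}}\label{app_index}
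We drop the node index and assume first that $\sum_i\zeta^i\delta(i)<\infty$. For real $J$ let
\[
Q_J(d)=d(d+\kappa)J-2\sum_{i=1}^d(d-i)\delta(i).
\]
Then $I(d)=qQ_{J(d)}(d)$, $Q_J(0)=0$, and
\begin{equation}\label{Q}
Q_J(d+1)-Q_J(d)=2(d+\omega)(J-a(d)),\qquad \cL Q_J=J-\delta .
\end{equation}

\emph{Comparison with $R$.} By \eqref{r},
\begin{equation}\label{a}
a(d)-a(d-1)=\frac{r(d)}{q(d+\omega)(d-1+\omega)},\qquad
0\le\delta(i)-a(d)\le\frac{r(i)}{q(d+\omega)}\quad(i>d).
\end{equation}
By \eqref{Q}, $Q_{a(d-1)}(d-1)=Q_{a(d-1)}(d)$. The increment of $qQ_{a(d)}(d)$ from $d-1$ to $d$ is therefore $qd(d+\kappa)(a(d)-a(d-1))$. This equals $r(d)$ if $\kappa=1$, and $r(d)(1+1/(4d^2-1))$ if $\kappa=0$. Since $r$ is non-decreasing and $\sum_{d\ge1}1/(4d^2-1)=1/2$,
\begin{equation}\label{QR}
R(d)\le qQ_{a(d)}(d)\le R(d)+r(d)/2 .
\end{equation}
Also,
\[
I(d)-qQ_{a(d)}(d)=\frac{q\,d(d+\kappa)}{d+\omega+\zeta/(1-\zeta)}\sum_{j\ge1}\zeta^j\big(\delta(d+j)-a(d)\big).
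\]
Together with \eqref{a} and $d(d+\kappa)\le(d+\omega)^2$, this proves \eqref{close}. In particular $I(d)\to\infty$.

\emph{Monotonicity.} Let $A(D)=(1-\zeta)\sum_{j\ge1}\zeta^{j-1}\delta(D+j)\ge a(D)$. The number $J(D)$ is a convex combination of $a(D)$ and $A(D)$, and $J(D+1)$ is a convex combination of $J(D)$ and $A(D)$. Hence $a(D)\le J(D)\le J(D+1)$. If $p>0$ the first inequality is strict, because $\delta$ is not constant. Now \eqref{Q} gives $I(D+1)\ge qQ_{J(D)}(D+1)\ge I(D)$.

\emph{Solution at the price $I(D)$.} Fix $D\ge0$ and $J=J(D)$. For a simple random walk $S_t$ started at $j\ge0$, with hitting time $T_0$ of zero, let
\[
v(j)=\E_j\sum_{t<T_0}p^t\big(\delta(D+S_t)-J\big).
\]
We have $\sum_tp^t\Pr_j\{S_t=i\}=\zeta^{|i-j|}/\sqrt{1-p^2}$, so $v$ is finite. It satisfies $v(0)=0$ and
\begin{equation}\label{v}
v(j)=\delta(D+j)-J+\tfrac p2\big(v(j+1)+v(j-1)\big),\qquad j\ge1 .
\end{equation}
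The reflection principle and the definition of $J(D)$ give
\begin{equation}\label{v1}
pv(1)=2\sum_{j\ge1}\zeta^j(\delta(D+j)-J)=2(D+\omega)(J-a(D)).
\end{equation}
Put $f_D=U_D=Q_J$ on $\{0,\dots,D\}$, and
\[
f_D(D+j)=Q_J(D)+pv(j),\qquad U_D(D+j)=Q_J(D)+v(j).
\]
By \eqref{v1}, $f_D(D+1)=Q_J(D+1)$. So \eqref{Q} and \eqref{v} give $\delta+Pf_D=J+U_D$ everywhere. For $d\le D$ we have $0\le qU_D(d)\le I(D)$ by \eqref{Q}. For $d\ge D$ we have $f_D(d)=I(D)+pU_D(d)$ and $qU_D(d)=I(D)+qv(d-D)$.

We next find the sign of $v$. Let $p>0$, and let $j_0$ be the least $j\ge1$ with $\delta(D+j)\ge J$. We have $v(1)>0$ by \eqref{v1}. For $1\le j<j_0$, \eqref{v} gives inductively $v(j+1)-v(j)\ge v(j)-v(j-1)>0$. For $j>j_0$, stopping the walk at $j_0$ gives $v(j)\ge v(j_0)\E_jp^{T_{j_0}}>0$. If instead $p=0$, then $v(j)=\delta(D+j)-a(D)\ge0$ for $j\ge1$. This is strict unless $\delta(D+1)=0$, in which case $I(D+1)=I(D)=0$.

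\emph{General price.} Given $m\ge0$, choose $D$ with $I(D)\le m<I(D+1)$, and write $m=\lambda I(D)+(1-\lambda)I(D+1)$ with $\lambda>0$. Let $(f,U,\hat J)$ be the same convex combination of $(f_D,U_D,J(D))$ and $(f_{D+1},U_{D+1},J(D+1))$. Then $\delta+Pf=\hat J+U$ and $U(0)=0$, so \eqref{bell} reads $f=\min\{U,m+pU\}$. By the above, $f=U$ and $qU\le m$ for $d\le D$, while $f=m+pU$ and $qU>m$ for $d>D$. Thus \eqref{bell} holds, and idling attains the minimum exactly when $I(d)\le m$.

\emph{Optimality.} Since $f\ge0$, summing \eqref{bell} over time shows that the stated policy costs at most $\hat J$. If $\delta$ is bounded then so is $f$, and the same summation shows that every policy costs at least $\hat J$. In general, apply this lower bound to $\min(\delta,b)$ and let $b\to\infty$. The numbers $I(D)$ and $J(D)$ of the truncated function converge to those of $\delta$. This gives the lower bound for $I(D)<m<I(D+1)$. It extends to $m=I(D)$ because the cost of a fixed policy is continuous in $m$.

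Finally, suppose that $\sum_i\zeta^i\delta(i)=\infty$. At $m=0$ every policy costs at least the number $J(0)$ of $\min(\delta,b)$, which tends to infinity with $b$.

\section{Proof of Theorem \ref{thm_conc}}\label{app_conc}
By \eqref{reg}, $R_n(D_n)>0$, since otherwise $R_n$ would vanish identically. So $m^*>0$, and we rescale all error functions to make $m^*=1$. Put $\eta=1/\Dm$, $\ell=\log(1/\eta)$ and $\bar x=\max(x,1)$. The positive constants $c,C$ depend only on $K$ and may change from line to line, and $\eta$ is small in terms of $K$. We write $\av{V}=T^{-1}\sum_{t<T}\E V(t)$. The symbols $o(1)$ and $O(1)$ refer to $T\to\infty$ with the network and its initial state fixed.

Let $\nu=\nu(t)$ be the scheduled node. For functions $\varphi_n$ on $\mathbb Z$ with $\varphi_n(0)=0$, conditioning on each slot gives
\begin{equation}\label{bal}
\Big\langle\sum_n\cL\varphi_n(Y_n)\Big\rangle=\av{q_\nu\varphi_\nu(X_\nu)}+\frac1T\sum_n\E\big[\varphi_n(X_n(T))-\varphi_n(X_n(0))\big].
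\end{equation}
This holds for every policy, with idle slots contributing zero to the first term on the right. Let $j^*=\lceil2\log_2(1/\eta)\rceil$. The quantities to be bounded above are non-negative, so it suffices to let $T\to\infty$ through multiples of $2^{j^*}$.

\subsection{Elementary Estimates}
For $d\ge D_n$, convexity and \eqref{reg} give $r_n(d+1)\le KR_n(d)/d$, and hence $R_n(d+1)\le(1+1/d)^KR_n(d)$. Using convexity again, for all $d,j\ge0$,
\begin{equation}\label{E1}
r_n(d+1)\le\frac{K\bar R_n(d)}{\max(d,D_n)},\qquad
R_n(d+j)-R_n(d)\le\bar R_n(d)\Big[\Big(1+\frac j{\max(d,D_n)}\Big)^K-1\Big].
\end{equation}
Since $R_n(D_n)\le1<R_n(D_n+1)$, it follows that
\begin{equation}\label{E3}
\begin{aligned}
1-K(D_n+1-d)/D_n&\le R_n(d)\le d/D_n&&(d\le D_n),\\
d/(D_n+1)&\le R_n(d)\le(d/D_n)^K&&(d>D_n).
\end{aligned}
\end{equation}
For $m$ just below $1$ we have $D_n(m)\ge D_n-1$. Minimality of $m^*$ therefore gives
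\begin{equation}\label{E4}
(1-\eta)^2\le\sum_n\frac1{q_nD_n^2}\le1 .
\end{equation}
Now use \eqref{close}, \eqref{E1}, $\zeta_n\le1-1/K$ and $0\le|x|-d(x)\le1$. They show that both $I_n(d(x))$ and $R_n(d(x))$ are within $C\eta\bar R_n(|x|)$ of $R_n(|x|)$. Hence in every slot
\begin{equation}\label{max}
R_\nu(|X_\nu|)\ge\mu-C\eta\bar\mu .
\end{equation}
This is the only property of the policy that we use.

\subsection{Large Values of $\mu$}
Let $\Phi_n(x)$ be the sum of $(|x|-|y|)R_n(|y|)^4/y^2$ over the integers $y$ with $|y|<|x|$ and $R_n(|y|)>2$. Then $\cL\Phi_n(x)=R_n(|x|)^4/x^2$ if $R_n(|x|)>2$, and $\cL\Phi_n(x)=0$ otherwise. By \eqref{E3}, \eqref{E4} and $|Y_n|\le|X_n|$,
\[
\sum_n\cL\Phi_n(Y_n)\le\mu^{4-2/K}\ind{\mu>2}.
\]
If $\mu>2^{K+2}$, then \eqref{max} and \eqref{E1} give $R_\nu(|y|)\ge2^{-K-1}\mu>2$ for $|y|\ge|X_\nu|/2$. So $q_\nu\Phi_\nu(X_\nu)\ge c\mu^4$ in that case. Altogether,
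\[
\sum_n\cL\Phi_n(Y_n)-q_\nu\Phi_\nu(X_\nu)\le(C-c\mu^4)\ind{\mu>2}.
\]
Now \eqref{bal} yields
\begin{equation}\label{tail}
\av{\mu^4\ind{\mu>2}}\le C\av{\ind{\mu>2}}+o(1),
\end{equation}
and also $\E\Phi_n(X_n(T))=O(T)$. As $\Phi_n$ grows at least like $x^4$, we get $\E X_n(T)^2=o(T)$.

\subsection{Slow Variation of $\mu$}
Set $\mu(-1)=\mu(0)$, and let $\tilde\mu$ be $\mu$ clipped to $[1/2,2]$. For $\tau$ dividing $2^{j^*}$, let $\mathrm{osc}_i$ be the maximum minus the minimum of $\tilde\mu$ on the window $\{i\tau-1,\dots,(i+1)\tau-1\}$. We claim that
\begin{equation}\label{osc}
\frac\tau T\sum_{0\le i<T/\tau}\E\,\mathrm{osc}_i\le C\eta\min\big(\tau,\sqrt{\tau\ell}\big)+o(1).
\end{equation}
Fix a window. Let $A_n$ be the range of the partial sums of the steps $\xi_n$ in it, and $A=\max_nA_n/D_n$. For $s\le t$ in the window, $|X_n(t)|\le|X_n(s)|+A_n$, whether or not a delivery occurs. Hence $\tilde\mu(t)-\tilde\mu(s)\le CA$. This is trivial if $A\ge1$ or $\mu(s)\ge2$, and follows from \eqref{E1} otherwise. Therefore
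\[
\mathrm{osc}_i\le2CA+\tilde\mu(i\tau-1)-\tilde\mu((i+1)\tau-1),
\]
and the last two terms telescope in $i$. Clearly $A\le\eta\tau$. With $b=2\ell$, the Doob and Khintchine inequalities and \eqref{E4} also give
\[
\E A\le\Big(\sum_nD_n^{-b}\,\E A_n^b\Big)^{1/b}\le4\sqrt{b\tau}\,\eta^{1-2/b}\le C\eta\sqrt{\tau\ell}.
\]
This proves \eqref{osc}.

\subsection{Levels and Calm Slots}
For a level $m\in[1/2,2]$, let $\theta_n$ be the least even integer $\theta\ge0$ with $R_n(\theta)>m$, and let $\rho(m)=\sum_n1/(q_n\theta_n^2)$. Only finitely many vectors $(\theta_n)$ occur, so the terms $O(1)$ and $o(1)$ below are uniform in $m$. By \eqref{E3}, $\theta_n>D_n/2$. Hence $\theta_n\ge6$ and $\rho\le4$.

If $m=1+\varepsilon$ with $0<\varepsilon\le1$, then \eqref{E3} gives $\theta_n\ge(1+\varepsilon)^{1/K}D_n$. So
\begin{equation}\label{rho+}
\rho(1+\varepsilon)\le1-c\varepsilon .
\end{equation}
If $m=1-\varepsilon$ with $12K\eta\le\varepsilon\le1/2$, then \eqref{E3} at $\theta_n-2$ gives $\theta_n\le(1-3\varepsilon/(4K))D_n$. With \eqref{E3} at $\theta_n$ and \eqref{E4}, we obtain
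\begin{equation}\label{rho-}
(1-\varepsilon)D_n<\theta_n\le D_n,\qquad\rho(1-\varepsilon)\ge1+\varepsilon/K .
\end{equation}

Call slot $t<T$ \emph{calm} if $\mu(t-1)\le m$ and $\mu(t)\le m$, and let $\cC$ be the set of calm slots. Define
\[
\chi=\E|\cC|/T,\qquad\beta=\av{\ind{|X_\nu|\ge\theta_\nu}},\qquad\sigma=1-\chi-\beta .
\]
A slot counted in $\beta$ has $\mu>m$. Hence $\sigma\ge0$ and
\begin{equation}\label{prob}
\av{\ind{\mu>m}}\le1-\chi,\qquad\av{\ind{\mu\le m}}\le\chi+\sigma .
\end{equation}
A slot counted in $\sigma$ is not calm and has $|X_\nu|<\theta_\nu$. Then $R_\nu(|X_\nu|)\le m+2K\eta$ by \eqref{E1}, and \eqref{max} gives
\[
\mu(t)-C\eta\le m<\max(\mu(t-1),\mu(t)).
\]
The set of such $m\in[1/2,2]$ has length at most $C\eta+|\tilde\mu(t)-\tilde\mu(t-1)|$. By \eqref{osc} with $\tau=1$,
\begin{equation}\label{sig}
\int_{1/2}^2\sigma\,dm\le C\eta+o(1).
\end{equation}

\subsection{Credits to Calm Slots}
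Let $k^n_x$ be the sequences of Proposition~\ref{prop_k} for $\theta=\theta_n$. For $B\subseteq\{0,\dots,T-1\}$ define
\[
G_n^B(t,x)=\sum_{s\in B}k^n_{\min(|x|,\theta_n)}(s-t),\qquad g_n^B(t)=G_n^B(t+1,1).
\]
Write $\psi_n(x)=\min(x^2/\theta_n^2,1)$. Proposition~\ref{prop_k} gives
\begin{gather}
0\le G_n^B(t,x)\le\psi_n(x),\qquad
\frac{|B|}{\theta_n^2}-O(1)\le\sum_{t<T}g_n^B(t)\le\frac{|B|}{\theta_n^2},\label{G1}\\
PG_n^B(t+1,\cdot)(x)=G_n^B(t,x)+g_n^B(t)\qquad(|x|<\theta_n).\label{G2}
\end{gather}
The $O(1)$ term is at most $\sum_u(u+1)k_1^n(u)$. If $|X_n(t)|\ge\theta_n$, then neither $t$ nor $t+1$ is calm. Since $k^n_{\theta_n}$ is supported on $\{0,1\}$,
\begin{equation}\label{G3}
G_n^B(t,X_n(t))=0\qquad\text{if }B\subseteq\cC\text{ and }|X_n(t)|\ge\theta_n .
\end{equation}
The credit received by $B$ and the credit it needs are, respectively,
\[
S(B)=\sum_{t<T}G_\nu^B(t,X_\nu(t)),\qquad
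W(B)=\sum_{t<T}\sum_n\frac{g_n^B(t)}{q_n}\ind{|Y_n(t)|<\theta_n}.
\]
Both are additive in $B$, and $W(B)\le4|B|$. We claim that for every \emph{random} set $B\subseteq\cC$, with Shannon entropy $H(B)$ in nats, and every $0<\gamma\le1/(2K)$,
\begin{equation}\label{key}
\E W(B)\le\E S(B)+4K\gamma\,\E|B|+H(B)/\gamma .
\end{equation}

First fix a deterministic $B$. Let $F_n=1-\gamma G_n^B/q_n$, which takes values in $[1-K\gamma,1]$ and equals $1$ at $x=0$. Given the past and the decision in slot $t$, the mean of $F_\nu(t,Y_\nu(t))$ is $(F_\nu+\gamma G_\nu^B)(t,X_\nu(t))$. Consequently
\[
M(B)=\prod_{t<T}\left[\frac{F_\nu(t,Y_\nu(t))}{(F_\nu+\gamma G_\nu^B)(t,X_\nu(t))}\prod_n\frac{F_n(t+1,X_n(t+1))}{PF_n(t+1,\cdot)(Y_n(t))}\right]
\]
has mean one. Put $\Lambda_n(t)=PG_n^B(t+1,\cdot)(Y_n(t))-G_n^B(t,Y_n(t))$. Telescoping the product, and using $F_n(T,\cdot)=1\ge F_n(0,\cdot)$, gives
\[
\log M(B)\ge-\sum_{t<T}\log\Big(1+\frac{\gamma G_\nu^B(t,X_\nu(t))}{F_\nu(t,X_\nu(t))}\Big)
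-\sum_{t<T}\sum_n\log\Big(1-\frac{\gamma\Lambda_n(t)}{q_nF_n(t,Y_n(t))}\Big).
\]
On the event $B\subseteq\cC$, \eqref{G2} and \eqref{G3} give $\Lambda_n(t)\ge g_n^B(t)\ind{|Y_n(t)|<\theta_n}\ge0$. Here we used that $|Y_n(t)|\ge\theta_n$ forces $Y_n(t)=X_n(t)$. Since $\log(1+x)\le x$, on this event
\[
\log M(B)\ge\gamma W(B)-\frac{\gamma}{1-K\gamma}S(B).
\]
Now let $B\subseteq\cC$ be random, with probability mass function $P_B$. Then
\[
\E[P_B(B)M(B)]\le\sum_{B'}P_B(B')\,\E M(B')=1 .
\]
Jensen's inequality gives $\E\log M(B)\le H(B)$. Hence $(1-K\gamma)\E W(B)\le\E S(B)+H(B)/\gamma$, which implies \eqref{key}.

\subsection{Summation over Time Scales}
Consider the dyadic blocks $\{i2^j,\dots,(i+1)2^j-1\}$ with $0\le j\le j^*$. The maximal blocks contained in $\cC$ partition $\cC$. Let $\cC_j$ be the union of those of length $2^j$, and $\alpha_j=\E|\cC_j|/T$. The set $\cC_j$ is described by $T/2^j$ indicators whose average mean is $\alpha_j$. Subadditivity and concavity of entropy give
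\[
H(\cC_j)\le T2^{-j}\alpha_j\log(e/\alpha_j)\le T2^{-j}(\alpha_j\ell+\eta).
\]
Apply \eqref{key} to $\cC_j$ with $\gamma_j=\min(1,\sqrt{\ell2^{-j}})/(2K)$ and sum over $j$:
\begin{equation}\label{WS}
\frac{\E W(\cC)}T\le\frac{\E S(\cC)}T+\cE(m),\qquad
\cE(m)\triangleq\sum_{j=0}^{j^*}\Big(4K\gamma_j\alpha_j+\frac{\alpha_j\ell+\eta}{2^j\gamma_j}\Big).
\end{equation}
Let $j<j^*$. The parent of a block of $\cC_j$ contains both calm and non-calm slots. So $m$ lies between the minimum and the maximum of $\mu$ on the corresponding window in \eqref{osc}, with $\tau=2^{j+1}$. Thus
\[
\int_{1/2}^2\alpha_j\,dm\le C\eta2^j\gamma_j+o(1).
\]
Since $2^j\gamma_j^2\le\ell$ and $2^j\gamma_j\ge1/(2K)$, the $j$-th term of $\cE$ has integral at most $C\eta\ell+o(1)$. The term $j=j^*$ is at most $C\eta\sqrt\ell$, because $\alpha_{j^*}\le1$. As $j^*\le C\ell$,
\begin{equation}\label{err}
\int_{1/2}^2\cE(m)\,dm\le C\eta\ell^2+o(1).
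\end{equation}

\subsection{Levels above One}
By \eqref{G1} and \eqref{G3},
\begin{equation}\label{Sb}
\E S(\cC)/T+\beta\le\av{\psi_\nu(X_\nu)}\le1 .
\end{equation}
We have $\cL\psi_n(x)\le\theta_n^{-2}\ind{|x|<\theta_n}$. Apply \eqref{bal} to $\psi_n/q_n$, and then use $g_n^{\cC}\le\theta_n^{-2}$ and \eqref{G1}:
\begin{align*}
\av{\psi_\nu(X_\nu)}&\le\frac{\E W(\cC)}T+\Big\langle\sum_n\frac{\theta_n^{-2}-g_n^{\cC}}{q_n}\Big\rangle+o(1)\\
&\le\frac{\E W(\cC)}T+\rho(1-\chi)+o(1).
\end{align*}
With \eqref{WS} and \eqref{Sb} this gives $\beta\le\rho(1-\chi)+\cE+o(1)$, that is,
\[
(1-\rho)(1-\chi)\le\sigma+\cE+o(1).
\]
Take $m=1+\varepsilon$. By \eqref{rho+} and \eqref{prob}, $c\varepsilon\av{\ind{\mu>1+\varepsilon}}\le\sigma+\cE+o(1)$. Integrating over $0<\varepsilon\le1$ and using \eqref{sig} and \eqref{err}, we get $\av{\min((\mu-1)^+,1)^2}\le C\eta\ell^2+o(1)$. This also bounds $\av{\ind{\mu>2}}$, so \eqref{tail} yields
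\begin{equation}\label{up}
\av{((\mu-1)^+)^2}\le C\eta\ell^2+o(1).
\end{equation}

We record one consequence. Let $Z(t)=\sum_nD_n^{-2}\ind{|Y_n(t)|>D_n}$ and $\varphi_n(x)=((|x|-D_n)^+/D_n)^2$. Then $Z\le\sum_n\cL\varphi_n(Y_n)$, and $\varphi_\nu(X_\nu)\le(2(\mu-1)^++\eta)^2$ by \eqref{E3}. Since $\E X_n(T)^2=o(T)$, \eqref{bal} and \eqref{up} give
\begin{equation}\label{Z}
\av{Z}\le C\eta\ell^2+o(1).
\end{equation}

\subsection{Levels below One}
Let $m=1-\varepsilon$ with $12K\eta\le\varepsilon\le1/2$. By \eqref{G1},
\begin{equation}\label{WU}
W(\cC)\ge\rho|\cC|-\sum_{s\in\cC}U(s)-O(1),\qquad
U(s)\triangleq\sum_n\sum_{t<s}\frac{k_1^n(s-1-t)}{q_n}\ind{|Y_n(t)|\ge\theta_n}.
\end{equation}
To bound $U(s)$, let $b_n=D_n-\theta_n+1$, so that $1\le b_n\le2\varepsilon D_n$ by \eqref{rho-}. Let $\Psi^0_n$ be the even function with $\Psi^0_n(0)=0$ and
\[
\cL\Psi_n^0(x)=\ind{\theta_n\le|x|\le D_n}-\ind{D_n<|x|\le D_n+b_n}.
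\]
It vanishes for $|x|\le\theta_n$ and then rises to the constant $2b_n^2$, with increments at most $2b_n$. Hence $\Psi_n=\Psi_n^0-2b_n^2\psi_n$ satisfies $-2b_n^2\le\Psi_n\le0=\Psi_n(0)$, has increments at most $CD_n$ in absolute value, and obeys
\begin{equation}\label{shell}
\ind{|x|\ge\theta_n}\le\cL\Psi_n(x)+2\cdot\ind{|x|>D_n}+C\varepsilon^2 .
\end{equation}
Because $\Psi_n(Y_n(t))\ge\Psi_n(X_n(t))$,
\[
\cL\Psi_n(Y_n(t))\le\Psi_n(X_n(t+1))-\Psi_n(X_n(t))+\Xi_n(t),
\]
where $\Xi_n(t)=P\Psi_n(Y_n(t))-\Psi_n(X_n(t+1))$. The variables $\Xi_n(t)$ are centered, orthogonal over all pairs $(n,t)$, and bounded by $CD_n$.

Put $\tilde k_n(u)=k_1^n(u)+k_1^n(u-1)\ge k_1^n(u)$. By Proposition~\ref{prop_k}, $\tilde k_n$ has sum at most $CD_n^{-2}$. Its total variation, and hence its maximum, is at most $CD_n^{-4}$. In $U(s)$ replace $k_1^n$ by $\tilde k_n$ and insert the last two inequalities. Summation by parts bounds the contribution of the differences of $\Psi_n$ by $Cb_n^2D_n^{-4}\le C\varepsilon^2D_n^{-2}$. With \eqref{E4},
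\[
U(s)\le C\varepsilon^2+2K\sum_n\sum_{t<s}\tilde k_n(s-1-t)\ind{|Y_n(t)|>D_n}
+\Big|\sum_n\sum_{t<s}\frac{\tilde k_n(s-1-t)}{q_n}\,\Xi_n(t)\Big| .
\]
The last term has second moment at most $C\sum_nD_n^{-6}D_n^2\le C\eta^2$. Sum the first term over $s\in\cC$ and the other two over all $s<T$. This gives
\[
\frac1T\,\E\sum_{s\in\cC}U(s)\le C\varepsilon^2\chi+C\av{Z}+C\eta .
\]
By \eqref{Sb}, $\E S(\cC)/T\le\chi+\sigma$. Combining this with \eqref{WS}, \eqref{Z} and \eqref{WU},
\[
(\rho-1-C\varepsilon^2)\,\chi\le\sigma+\cE+C\eta\ell^2+o(1).
\]
By \eqref{rho-}, there is $\varepsilon_0\in(0,1/2]$, depending only on $K$, such that the bracket is at least $\varepsilon/(2K)$ for $12K\eta\le\varepsilon\le\varepsilon_0$. For these $\varepsilon$, \eqref{prob} gives
\[
\varepsilon\av{\ind{\mu\le1-\varepsilon}}\le C(\sigma+\cE+\eta\ell^2)+o(1).
\]
Integrate over $0<\varepsilon\le\varepsilon_0$, using \eqref{sig} and \eqref{err}. The range $\varepsilon<12K\eta$ contributes at most $C\eta^2$. Since $(1-\mu)^+\le\min((1-\mu)^+,\varepsilon_0)/\varepsilon_0$, we obtain $\av{((1-\mu)^+)^2}\le C\eta\ell^2+o(1)$. Together with \eqref{up}, this proves the theorem.

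\section{Proof of Theorem \ref{thm_opt}}\label{app_opt}
We keep the conventions of Appendix~\ref{app_conc}, including $m^*=1$. Write $a_n=a_n(D_n)$. With $Q$ formed from $\delta_n$ as in Appendix~\ref{app_index}, define
\[
h_n(x)=Q_{a_n}\big(\min(d(x),D_n)\big),\qquad e_n(x)=\big(\delta_n(d(x))-a_n\big)\ind{d(x)>D_n}\ge0 .
\]
By \eqref{Q}, $Q_{a_n}$ is non-decreasing on $\{0,\dots,D_n\}$ and $Q_{a_n}(D_n+1)=Q_{a_n}(D_n)$. Hence $\delta_n(d(x))=a_n-\cL h_n(x)+e_n(x)$. Since $h_n$ is bounded, \eqref{bal} gives, for every policy,
\begin{equation}\label{cost}
\Big\langle\sum_n\delta_n(d(Y_n))\Big\rangle=N\Delta^\circ+\av{1-q_\nu h_\nu(X_\nu)}+\Big\langle\sum_ne_n(Y_n)\Big\rangle+o(1).
\end{equation}

\emph{Lower bound.} By \eqref{QR} and \eqref{E1}, $0\le q_nh_n\le1+K\eta$. So \eqref{cost} gives $N\overline\Delta^*\ge N\Delta^\circ-K\eta$.

\emph{Upper bound.} For $d<D_n$, summing \eqref{a} gives
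\[
a_n-a_n(d)\le\frac{r_n(D_n)\,(D_n-d)}{q_n(d+\omega)(D_n+\omega)} .
\]
By \eqref{Q} and \eqref{E1}, the increment of $q_nQ_{a_n}$ from $d$ to $d+1$ is then at most $2K(D_n-d)/D_n^2$. Also $q_nQ_{a_n}(D_n)\ge1-K\eta$ by \eqref{QR} and \eqref{E3}. Therefore
\[
1-q_nh_n(x)\le K\big((1-d(x)/D_n)^+\big)^2+2K\eta .
\]
Under an index policy, \eqref{E3}, \eqref{E1} and \eqref{max} give $(1-d(X_\nu)/D_\nu)^+\le(1-\mu)^++C\eta$. So
\[
1-q_\nu h_\nu(X_\nu)\le C(\mu-1)^2+C\eta .
\]
Next, \eqref{a} and \eqref{E1} give $\sum_ne_n(Y_n)\le K^2\bar\mu Z$. As $Z\le1$, we have $\bar\mu Z\le2Z+2(\mu-1)^2$. Inserting Theorem~\ref{thm_conc} and \eqref{Z} into \eqref{cost} yields
\[
N\overline\Delta_\pi\le N\Delta^\circ+C\eta\ell^2 .
\]

\emph{Size of $\Delta^\circ$.} It remains to show that $N\Delta^\circ\ge c$. By \eqref{r}, $q_n\delta_n(i)\ge r_n(i)/D_n$ for $1\le i\le D_n$. Hence, by \eqref{QR},
\[
q_nD_n(D_n+\kappa)\,a_n\ge R_n(D_n)+\frac2{D_n}\sum_{i=1}^{D_n}(D_n-i)\,r_n(i)=R_n(D_n)+\frac2{D_n}\sum_{d<D_n}R_n(d).
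\]
By \eqref{E3}, at least $D_n/(4K)$ of the values $d<D_n$ have $R_n(d)\ge1/2$ when $\eta$ is small. So the right side is at least $1-K\eta+1/(4K)$. By \eqref{E4},
\[
\sum_na_n\ge\Big(1-K\eta+\frac1{4K}\Big)\frac{(1-\eta)^2}{1+\eta}\ge1+c
\]
for small $\eta$. This completes the proof.

\end{document}
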